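# How Many Scenarios Does Surgery Sequencing Need? A Logarithmic Threshold and an Exact Overfitting Law for Independent Durations

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We study sample average approximation (SAA) for sequencing and scheduling $n$ surgeries with job-dependent waiting and idle costs and no fixed overtime deadline. Durations are independent, with bounded tenth moments and variances bounded away from zero. Cost rates lie within a bounded ratio of each other. We prove that $O(\varepsilon^{-2}\ln(n/\varepsilon))$ scenarios give a $(1+\varepsilon)$-optimal solution.

We also determine what SAA computes when $n$ and the number of scenarios $K$ grow at arbitrary rates. Up to $o(n)$, its value is the best-case cost over all joint distributions in which every set $S$ of surgeries is within relative entropy $(|S|-1)(\ln n)/K$ of the truth.

The logarithm is necessary. With $K=O(\ln n)$, there are instances on which the SAA sequence is worse than optimal by any prescribed factor. Finally, attaching random numbers to positions instead of surgeries replaces $\ln n$ by the logarithm of the number of surgery types.

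## 2 Introduction

An operating room manager must choose the order of the day's surgeries and the time booked for each. A standard approach draws $K$ scenarios for the durations and minimizes the average cost of waiting and idling over them. Mancilla and Storer [1] showed that the sampled problem is NP-complete and designed heuristics for it. Their goal, however, was the problem with the true distribution, and they asked how many scenarios should be used.

Their experiments show why this matters. With equal costs, sorting by variance trailed the best sequence found by 32.1% on 10 scenarios, but by only 2.9% on 500. This suggests that much of what an optimizer gains on a sample is illusory. It places together surgeries whose sampled fluctuations happen to cancel.

We determine the size of this effect for independent durations of comparable scale, cost rates of bounded ratio, and no fixed deadline (Assumption 1). The governing parameter is
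$$\eta=\frac{\ln n}{K}.$$

1. **Sufficiency.** $O(\varepsilon^{-2}\ln(n/\varepsilon))$ scenarios give relative error $\varepsilon$ in both the value and the solution (Theorem 4). To our knowledge, no bound sublinear in $n$ was known.
2. **An exact law.** As $n,K\to\infty$, the SAA value agrees up to $o(n)$ with a deterministic problem. In that problem the manager also chooses the dependence between durations, subject to an information budget $\eta$ per surgery (Theorem 8).
3. **Necessity.** When $K\to\infty$ with $K=O(\ln n)$, the SAA sequence can lose any prescribed factor, even if its schedule is reoptimized (Theorem 13). For identical surgeries with bounded symmetric durations and equal rates, the SAA solution loses a factor of at least $c\,n^{1/(K+2)}$ with probability 0.9 (Theorem 14). For large $n$, the sufficient bound is optimal up to a factor $O(\ln^4(1/\varepsilon))$ (Theorem 15).
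4. **A remedy.** If there are $T$ types of surgery, a different way of generating scenarios needs only $O(\varepsilon^{-2}\ln(2T/\varepsilon))$ of them, for any fixed confidence level and any $n$ (Theorem 16).

Section 3 reviews earlier work and Section 4 gives the model. Sections 5 to 8 treat the four results in order, and Section 9 concludes. Technical lemmas are proved in the appendices.

## 3 Literature Review

Two lines of work are relevant: appointment scheduling and the accuracy of sampling methods.

For a fixed sequence, [2] formulated appointment scheduling as a stochastic linear program, and [3] gave a polynomial algorithm for discrete durations. Sequencing was added in [4] and [1]. In [5], sorting by variance was shown to have a bounded approximation ratio under ordering assumptions on the distributions. For a fixed sequence, [6] proved consistency of SAA as $K\to\infty$. Also for a fixed sequence, [7] gave a sample size polynomial in $n$ that does not require independence.

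The general SAA bound in [8] rests on uniform convergence and involves the logarithm of the number of solutions, here $\ln n!$. It is well known that the SAA value is biased downward [9]. In [10] it was shown that SAA can perform poorly in linear problems with many parameters and few observations of each. Relative entropy has been used to bound selection bias [11] and to construct pessimistic replacements for SAA [12]. Theorem 8 instead identifies the value of SAA itself, as an optimistic problem with a constraint for every subset of jobs.

Several ideas are borrowed. The subset constraints are those familiar from the multivariate covering lemma of information theory [13]. A logarithmic number of features is also the threshold for aligning correlated databases [14]. We use a concentration inequality derived from Marton's transportation method [15] and Kahn's form of the Frankl–Rödl–Pippenger matching theorem [16]. The remedy in Section 8 is a use of common random numbers.

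## 4 Problem Statement

There are $n\ge2$ jobs. Job $j$ has a duration $Z_j\ge0$ with law $P_j$ and mean $\mu_j$, a waiting rate $c_j^w$ and an idle rate $c_j^s$. The joint law is $P$. Work remaining after the last booked slot is charged at rate $c^l$.

**Assumption 1.** *The durations are independent, and for some $\kappa\ge1$ and $\sigma>0$,*
$$E Z_j^{10}\le1,\qquad \operatorname{Var}Z_j\ge\sigma^2,\qquad c_j^w,c_j^s\in[1,\kappa],\qquad c^l\in[0,\kappa].$$

The ones merely fix the units of time and money. Truncated normal, gamma and lognormal durations with parameters in a compact range are covered. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\kappa$ and $\sigma$.

A solution $x=(\pi,a)$ consists of a sequence $\pi$ and slot lengths $a_1,\dots,a_n\ge0$. For durations $z$ we use the following notation.

| Symbol | Meaning |
|---|---|
| $y_i=z_{\pi(i)}-a_i$ | overrun of the job in position $i$ |
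| $s_i$ | idle time after that job, charged at $u_i=c^s_{\pi(i)}$ |
| $w_i$ | backlog after slot $i$, charged at $v_i=c^w_{\pi(i+1)}$, with $v_n=c^l$ |

The cost of the scenario is
$$f(x,z)=G(y)=\min\Big\{\sum_{i=1}^n(u_is_i+v_iw_i):\ w_i-s_i=w_{i-1}+y_i,\ w_0=0,\ s,w\ge0\Big\}.\tag{1}$$
With $c^l=0$, this is the recourse program of [1] without overtime. With $c^l>0$, overtime is measured from the planned closing time, as in [3]. The dual is
$$G(y)=\max\Big\{\sum_i\lambda_iy_i:\ \lambda_i\ge-u_i,\ \lambda_i-\lambda_{i+1}\le v_i,\ \lambda_{n+1}=0\Big\}.\tag{2}$$

For a law $R$, put $F_R(x)=E_Rf(x,Z)$. Let $\hat P$ be the empirical law of $K$ independent scenarios $z^1,\dots,z^K$ drawn from $P$, and let $\bar z_j$ be the sample mean of job $j$. The true and sampled optimal values are
$$V^*=\min_xF_P(x),\qquad \hat V=\min_xF_{\hat P}(x).$$

### 4.1 Properties of the formulation

Let $b_0=0$ and $b_i=(b_{i-1}+y_i)^+$. Thus $b_i$ is the largest sum of $y$ over an interval ending at $i$, the empty interval included. Every feasible point of (1) satisfies
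$$|y_i|\le s_i+w_i+w_{i-1},\qquad \sum_is_i=w_n+\sum_ia_i-\sum_jz_j.\tag{3}$$

**Lemma 2.** *Fix a sequence.*

*(a) $G$ is subadditive, and lowering one $y_i$ by $\delta$ raises $G$ by at most $\kappa\delta$.*

*(b) Every feasible point has $w\ge b$, and every optimal point has $w_n=b_n$. If all idle rates are equal, then $w=b$ is optimal.*

*(c) Let $L_i$ be the length of the longest interval $J\ni i$ with $\sum_{l\in J}y_l\ge0$, or zero if there is none. Every optimal $\lambda$ in (2) has $\lambda_i\le\kappa L_i$.*

*Proof.* For (a), feasible points can be added, and $\delta$ can be added to $s_i$.

For (b), $w\ge b$ follows by induction, and the last claim then follows from (3). Suppose $w_n>b_n$, and take the last $i$ with $w_{i-1}=b_{i-1}$. Then $s_i,w_i,\dots,w_n$ are positive, and lowering them together reduces the cost.

For (c), suppose $\lambda_i>0$, and let $J$ be the maximal interval around $i$ on which $\lambda>0$. Lowering $\lambda$ slightly on $J$ preserves feasibility, so $\sum_Jy_l\ge0$. The constraints of (2) give $\lambda_i\le\kappa|J|$. □

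We will use the Marcinkiewicz–Zygmund inequality in the following form. For $p\in\{6,10\}$, a sum of $\ell$ independent variables $\xi_i$ has $p$th central moment at most $C\ell^{p/2}\max_iE|\xi_i|^p$, with $C$ absolute.

**Lemma 3.** *Suppose every sum $X$ of $\ell$ consecutive terms of $\xi_1,\xi_2,\dots$ has $EX\le\theta\ell/2$ and $E(X-EX)^6\le\beta\ell^3$. Then the queue $q_0=0$, $q_i=(q_{i-1}+\xi_i-\theta)^+$ has $Eq_i\le64\beta/\theta^5$.*

*Proof.* Let $X_\ell$ be the sum of the $\ell$ terms ending at $i$. Then
$$q_i\le\sum_\ell(X_\ell-\theta\ell)^+\le\sum_\ell\frac{(X_\ell-EX_\ell)^6}{(\theta\ell/2)^5}.$$
Take expectations. □

Slots of length 2 therefore cost at most $Cn$. In the other direction, (3) gives $2f\ge\sum_{i<n}|y_i|$, and Hölder's inequality gives $E|Z_j-t|\ge c$ for every $t$. Hence
$$cn\le V^*\le Cn.\tag{4}$$

## 5 The Number of Scenarios That Suffice

**Theorem 4.** *Under Assumption 1, let $0<\varepsilon<1$ and $K\ge C\varepsilon^{-2}\ln(n/\varepsilon)$. With probability at least $1-1/n$, both of the following hold.*

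*(i) $\hat V\le(1+\varepsilon)V^*$.*

*(ii) For every sequence $\pi$ and every $a$ that minimizes $F_{\hat P}(\pi,\cdot)$, we have $F_P(\pi,a)\le F_{\hat P}(\pi,a)+\varepsilon V^*$.*

*In particular, $|\hat V-V^*|\le\varepsilon V^*$, and every SAA optimum has true cost at most $(1+2\varepsilon)V^*$.*

Part (ii) also applies to any sequencing heuristic that solves its scheduling subproblem exactly, such as those in [1].

Uniform convergence cannot prove this theorem. Take durations uniform on $\{0,1\}$ and slots of length $3/4$, and put first the jobs that are long in scenario 1. The true cost is $O(n)$, but the sampled cost is at least of order $n^2/K$. Instead, we show that optimality forces slack into every short stretch of the schedule. This slack controls the lower tail of the cost, which is the only tail an optimizer can exploit.

The *slack* of an interval $J$ of positions is $\sum_{i\in J}(a_i-\mu_{\pi(i)})$. Put $\ell_0=\lfloor8\kappa\rfloor+1$. By the Berry–Esseen theorem, there is $r=r(\kappa,\sigma)$ such that every set $S$ of $r$ jobs satisfies
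$$P\Big(\sum_{j\in S}(Z_j-\mu_j)\ge\ell_0+1\Big)\ge\frac14.\tag{5}$$
A *window* is an interval of $m_0=r+\ell_0$ positions within $\{1,\dots,n-1\}$. It is *good* for $R$ if the event in (5), for its first $r$ jobs, has $R$-probability at least $1/8$.

**Lemma 5.** *If $a$ minimizes $F_R(\pi,\cdot)$, every window that is good for $R$ has slack at least 1.*

*Proof.* Let $I$ consist of the last $\ell_0$ positions of the window. Lengthen the first slot of $I$ by $\delta$. This always costs at most $\kappa\delta$. If $b_i\ge\delta$ throughout $I$, we may instead lower every $w_i$ on $I$ by $\delta$ and add $\delta$ to the next idle time. That changes the cost by at most $(\kappa-\ell_0)\delta$. Optimality and $\delta\downarrow0$ give
$$R(b_i>0\text{ for all }i\in I)\le\kappa/\ell_0<1/8.$$

Some outcome therefore belongs to the event in (5) and has $b_i=0$ for some $i\in I$. In that outcome, the slots from the start of the window through $i$ total at least the corresponding durations. Slots and durations are nonnegative, so the slots of the whole window total at least its first $r$ durations. These exceed their means by at least $\ell_0+1$, and the other $\ell_0$ means are at most 1 each. □

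Call an interval $J$ *tight* if its slack is less than $|J|/(2m_0)$, and put
$$H(x)=\sum_{J\text{ tight}}|J|^{7/2}.$$
Lengthening slots cannot increase $H$. If every window has slack at least 1, then $J$ has slack at least $|J|/m_0-m_0-1$. In that case tight intervals have bounded length, and $H(x)\le Cn$.

**Lemma 6.** *Suppose $H(x)\le An$ with $A\ge1$, and put $h(z)=f(x,z)+\sum_jc_j^sz_j$. Then $\operatorname{Var}_Ph\le CAn$ and*
$$\Pr\big(E_{\hat P}h\le E_Ph-\varepsilon n\big)\le\exp(-cK\varepsilon^2n/A).$$
*Moreover, lengthening each slot by at most $\varepsilon$ lowers $F_P$ by at most $CA\varepsilon n$.*

*Proof.* If $J$ is not tight, the tenth moment bound gives $P(\sum_Jy_l\ge0)\le C|J|^{-5}$. Hence
$$\sum_iEL_i^{5/2}\le\sum_J|J|^{7/2}\,P\Big(\sum_Jy_l\ge0\Big)\le CAn.\tag{6}$$
Let $\lambda$ be dual optimal at $z$. It remains feasible at any $z'\ge0$, and $0\le\lambda_i+u_i\le\kappa(1+L_i)$. Therefore
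$$h(z)-h(z')\le\sum_i\alpha_i(z)\,\mathbf 1\{z_{\pi(i)}\ne z'_{\pi(i)}\},\qquad \alpha_i=\kappa(1+L_i)z_{\pi(i)}.\tag{7}$$
Since $(1+L)^2Z^2\le(1+L)^{5/2}+Z^{10}$, we get $\nu:=E\sum_i\alpha_i^2\le CAn$. The Efron–Stein inequality gives $\operatorname{Var}h\le\nu$.

By [15, Theorem 8.6], a function of independent variables that satisfies (7) has $\Pr(h\le Eh-t)\le e^{-t^2/(2\nu)}$. Apply this to the average over the $K$ scenarios, whose parameter is $\nu/K$.

Finally, dual feasibility shows that lengthening the slots lowers $f$ by at most $\varepsilon\kappa\sum_iL_i$. Now use (6). □

*Proof of Theorem 4.* Let $x^*$ be a true optimum. All windows are good for $P$, so $H(x^*)\le An$ for a constant $A$. Consider four events.

- **(E1)** For every set of $r$ jobs, the event in (5) has sampled frequency at least $1/8$.
- **(E2)** $\sum_jc_j^s(\bar z_j-\mu_j)\le\varepsilon n$ and $\sum_j\bar z_j\le2n$.
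- **(E3)** $F_{\hat P}(x^*)\le V^*+\varepsilon n$.
- **(E4)** $E_{\hat P}h\ge E_Ph-\varepsilon n$ for every solution with $H\le An$ whose slots are multiples of $\varepsilon$ and total at most $5\kappa n^2$.

By Hoeffding's inequality, (E1) fails with probability at most $n^re^{-K/32}$. By Chebyshev's inequality and Lemma 6, (E2) and (E3) each fail with probability at most $C/(nK\varepsilon^2)$. There are $\exp(O(n\ln(n/\varepsilon)))$ solutions in (E4), so Lemma 6 and a union bound apply to it. For our choice of $K$, all four events hold with probability at least $1-1/n$.

Now let $x=(\pi,a)$ be as in (ii). By (E1) and Lemma 5, $H(x)\le An$. By (3),
$$\sum_ia_i-\sum_j\bar z_j\le F_{\hat P}(x)\le F_{\hat P}(\pi,0)\le\kappa n\sum_j\bar z_j.$$
Rounding the slots up to multiples of $\varepsilon$ therefore gives a solution $x'$ covered by (E4). Use in turn Lemma 6, then (E4) with (E2), and then Lemma 2(a):
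$$F_P(x)\le F_P(x')+C\varepsilon n\le F_{\hat P}(x')+C\varepsilon n\le F_{\hat P}(x)+C\varepsilon n.$$
Rescaling $\varepsilon$ and using (4) proves (ii). Part (i) follows from (E3). □

## 6 The Problem That a Finite Sample Solves

Write $D(\cdot\|\cdot)$ for relative entropy, and $Q_S$ for the marginal of $Q$ on a set $S$ of jobs. Distances between laws are in total variation.

**Definition 7.** *Let $\mathcal Q(\eta)$ be the set of joint laws $Q$ such that*
$$D(Q_S\|P_S)\le\eta\,(|S|-1)\quad\text{for every nonempty }S.$$
*Put $V(\eta)=\inf_x\inf_{Q\in\mathcal Q(\eta)}F_Q(x)$.*

The constraints for single jobs force $Q$ to have the true marginals. Thus $V(0)=V^*$, and $V(\eta)$ is the cost attainable by a manager who may introduce a limited amount of favorable dependence.

**Theorem 8.** *Along any sequence of instances satisfying Assumption 1 with fixed $\kappa$ and $\sigma$, if $n\to\infty$ and $K\to\infty$, then*
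$$E\,\Big|\hat V-V\Big(\frac{\ln n}{K}\Big)\Big|=o(n).$$

The constraints have a simple origin. A set $S$ displays the law $Q_S$ across the scenarios with probability roughly $e^{-KD(Q_S\|P_S)}$, and a job has roughly $n^{|S|-1}$ choices of partners. We must show that these local conditions are the only obstruction, even when almost all jobs are to be used. We must also prevent delays from accumulating within any one scenario.

The proof uses four lemmas. The first three are proved in Appendix A and the fourth in Appendix B.

**Lemma 9.** *For every $\delta\in(0,1)$ there is a finite set $\mathcal A$ with the following property. Each instance can be coupled to one with the same rates and independent durations in $\mathcal A$, whose values satisfy $|V(\eta)-V'(\eta)|\le C\delta n$ for all $\eta$, and $E|\hat V-\hat V'|\le C\delta n$.*

For the rest of this section we may therefore assume that durations lie in a fixed finite set $\mathcal A\subset[0,M]$ with $M\ge1$. Constants may now depend on $M$, and the variance bound is not needed. Slots of length $M$ show that all optimal values are at most $\kappa Mn$.

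Fix a new small $\delta>0$. A *block* $B$ is an ordered list of $m$ jobs together with their slots. Let $f_B$ be the value of (1) for the block alone, with final waiting rate zero. Let $\rho_B=b_m\le mM$ be its final backlog. Define
$$\Phi_B=f_B+\Lambda m\rho_B,\qquad \Lambda=C_0\kappa(M/\delta)^5,$$
where $C_0\ge1$ is a sufficiently large absolute constant.

**Lemma 10 (cutting).** *There is a finite set $\mathcal M$ of integers, each at least $1/\delta$, that depends only on $\delta,\kappa,M$ and has the following property. For any law $R$ on $\mathcal A^n$ and any $x$ with $F_R(x)\le2\kappa Mn$, there are $m\in\mathcal M$ and disjoint blocks of length $m$ that cover all but at most $2m$ jobs, have slots at most $(\kappa+1)mM$, and satisfy*
$$\sum_BE_R\Phi_B\le F_R(x)+C\delta n.$$

**Lemma 11 (pasting).** *Suppose disjoint blocks of length $m$ cover all but $n'\le n/2$ jobs, and put $Y=\sum_B\rho_B$. For any law $R$ on $\mathcal A^n$, some solution $x$ satisfies*
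$$F_R(x)\le\sum_BE_R\Phi_B+\kappa(Mn'+\delta n)+\kappa Mn^2\,R(Y>\delta n/4).$$

For small $\delta$, the size of $\Lambda$ gives the implication
$$\sum_BE\Phi_B\le Cn\quad\Longrightarrow\quad EY\le\delta n/8.\tag{8}$$

**Lemma 12 (matching).** *Fix $m\ge2$ and $\gamma\in(0,1)$. Let $n,K\to\infty$ and $N=\lfloor n/\ln^3n\rfloor$. Let $Q^\circ$ be a law on $\mathcal A^m$ with marginals $p_1,\dots,p_m$. Suppose that either $Q^\circ$ is a product law, or $K\le\gamma^{-2}\ln n$ and*
$$K\,D\Big(Q_S^\circ\,\Big\|\bigotimes_{i\in S}p_i\Big)\le(1-\gamma)(|S|-1)\ln n\quad\text{for all nonempty }S.$$
*Draw $m$ pools of $N$ vectors independently, those in pool $i$ from $p_i^{\otimes K}$. Consider the tuples that have one vector from each pool and whose empirical law over the $K$ coordinates is within $\gamma$ of $Q^\circ$. The largest disjoint family of such tuples has expected size $(1-o(1))N$, uniformly in $Q^\circ$.*

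*Proof of Theorem 8.* Put $\eta=(\ln n)/K$. For the blocks of Lemma 10, $\Phi_B$ is bounded and uniformly continuous in the rates and slots, with bounds independent of $n$ and $K$. We choose $\gamma>0$ small after fixing $\delta$.

**Part 1: the sample can do no better than $V(\eta)$.** Apply Lemma 10 to $\hat P$ and an SAA optimum. Let $m^*=\max\mathcal M$. Call a set $S$ of at most $m^*$ jobs *exceptional* if
$$D(\hat P_S\|P_S)>\eta(|S|-1)+\gamma.$$
By the method of types [17, Chapter 11], this has probability at most
$$(K+1)^{|\mathcal A|^{m^*}}e^{-K\gamma}\,n^{-(|S|-1)}.$$
The expected number of exceptional sets is thus $o(n)$. With probability tending to one, only $o(n)$ blocks contain such a set. Discard those blocks.

Consider a remaining block $B$. By Pinsker's inequality, each $\hat P_j$ is within $\sqrt\gamma$ of $P_j$. Resample the coordinates independently, using maximal couplings of $\hat P_j$ with $P_j$. This turns $\hat P_B$ into a law $Q'_B$ with the true marginals, within $m\sqrt\gamma$ of $\hat P_B$. By data processing, for $S\subset B$,
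$$D(Q'_S\|P_S)\le D\Big(\hat P_S\,\Big\|\bigotimes_{j\in S}\hat P_j\Big)\le D(\hat P_S\|P_S)\le\eta(|S|-1)+\gamma.$$
Set
$$Q_B=\frac{\eta\,Q'_B+\gamma\,P_B}{\eta+\gamma}.$$
By convexity, $Q_B$ meets the constraints of Definition 7. By Pinsker's inequality, its distance from $Q'_B$ is at most $\frac{\gamma}{\eta+\gamma}\sqrt{m(\eta+\gamma)}\le\sqrt{m\gamma}$.

Let $Q$ be the product of the laws $Q_B$ and of the laws $P_j$ of the uncovered jobs. Relative entropy is additive over products, so $Q\in\mathcal Q(\eta)$. For small $\gamma$, we have $\sum_BE_Q\Phi_B\le\hat V+C\delta n$. The $\rho_B$ are independent and bounded under $Q$, so (8) and Hoeffding's inequality make $Q(Y>\delta n/4)$ exponentially small in $n$. Lemma 11 now gives
$$V(\eta)\le\hat V+C\delta n\quad\text{with probability }1-o(1).\tag{9}$$

**Part 2: the sample attains $V(\eta)$.** Choose $x$ and $Q\in\mathcal Q(\eta)$ with $F_Q(x)\le V(\eta)+1$, and apply Lemma 10. Describe each block by its rates, its slots and its law $Q_B$. These descriptions lie in a fixed compact set, which we divide into finitely many cells of diameter at most $\gamma$. Group the blocks of each cell into batches of $N$, and discard the $o(n)$ blocks left over.

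Pick a block $B_0$ in each batch, and put
$$Q^\circ=\begin{cases}(1-\gamma)Q_{B_0}+\gamma P_{B_0}&\text{if }\eta\ge\gamma^2,\\ P_{B_0}&\text{otherwise.}\end{cases}$$
This law satisfies the hypothesis of Lemma 12 and is within $\gamma\sqrt m$ of $Q_{B_0}$.

Pool $i$ consists of the $N$ jobs that occupy position $i$ in the blocks of the batch. Their laws are within $\gamma$ of $Q_i^\circ$. Independently couple each of their sampled durations to a surrogate with law $Q_i^\circ$, so that the two differ with probability at most $\gamma$.

Apply Lemma 12 to the surrogates, and give every matched tuple the slots of $B_0$. In expectation these new blocks cover all but $o(n)$ jobs. The expected fraction of (original block, scenario) pairs needed to account for all surrogate errors is at most $m\gamma$, whichever matching is chosen. For small $\gamma$, uniform continuity therefore gives
$$E\sum_{\text{new }B}E_{\hat P}\Phi_B\le V(\eta)+C\delta n.\tag{10}$$

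It remains to control $Y$ in each scenario. Within each batch, select the matching after an independent uniformly random relabeling of the scenarios. Then $EY(z^k)$ does not depend on $k$, and by (8) and (10) it is at most $\delta n/8$. Moreover, $Y(z^k)$ is a sum of at most $n/N$ independent batch contributions, each in $[0,NmM]$. Hoeffding's inequality gives
$$\Pr\big(Y(z^k)>\delta n/4\big)\le e^{-c'\ln^3n},$$
with $c'>0$ independent of $n$ and $K$.

Apply Lemma 11 with $R=\hat P$. On the event that fewer than half the jobs are covered, which has probability $o(1)$, use $\hat V\le\kappa Mn$ instead. We obtain $E\hat V\le V(\eta)+C\delta n+o(n)$.

Together with (9), this gives $E|\hat V-V(\eta)|\le C\delta n+o(n)$. Let $\delta\to0$. □

## 7 Failure Below the Threshold

We first show that the sequence itself can be wrong. The error cannot then be repaired by rescheduling on a larger sample.

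**Theorem 13.** *For every $\Gamma\ge1$ there is a family of instances with two job types, satisfying Assumption 1 with $\kappa,\sigma$ depending only on $\Gamma$, such that the following holds. If $K\to\infty$ and $K\le\Gamma\ln n$, then with probability tending to one, every SAA-optimal sequence has true cost at least $\Gamma V^*$ under every schedule.*

*Proof.* Choose $p\le1/(32\Gamma)$ so that the binary entropy of $2p$, in nats, is at most $1/(2\Gamma)$. Let $n$ be even, with $n/2$ jobs of each type. Durations lie in $\{0,1\}$, all idle rates are $p^{-2}$, and $c^l=0$.

- A type 1 job has duration 0 with probability $p$, and waiting rate $p^{-3}$.
- A type 2 job has duration 1 with probability $p$, and waiting rate 1.

Put the type 1 jobs first with slots 1, followed by the type 2 jobs with slots $2p$. Kingman's bound [18] says that, with i.i.d. increments, the mean wait is at most their variance divided by twice their downward drift. Here this is at most $1/2$, so $V^*\le2n/p$.

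In the sample, the vectors $\mathbf 1-z_j$ of type 1 and $z_j$ of type 2 have the same law on $\{0,1\}^K$. With probability $1-o(1)$, such a vector has at most $2pK$ ones, and there are at most $\sqrt n$ vectors of this kind. For a vector of probability $q$, its counts in the two types differ by at most $\sqrt{nq}$ in expectation. By Cauchy–Schwarz, these differences total at most $n^{3/4}$.

Thus all but $o(n)$ jobs can be put in pairs whose durations sum to 1 in every scenario. Give the type 1 job of a pair slot 0, and follow it by its partner with slot 1. The pair costs at most 1 and leaves no backlog. Giving the other jobs slot 1 shows that $\hat V\le n$ with probability tending to one.

All but $o(n)$ type 1 jobs have sampled frequency of zeros in $[p/2,1/2]$. Suppose such a job is in position $i$ and is followed by another type 1 job. By (3),
$$\tfrac12p^{-3}(w_{i-1}+w_i)+p^{-2}s_i\ge p^{-2}|y_i|,$$
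and the right side has sample mean at least $1/(2p)$. The left sides sum to at most the total cost. An SAA optimum therefore has at most $2pn$ such positions. Consequently it has at least $n/4$ positions $i$ in which a type 2 job is followed by a type 1 job.

Under $P$ we may take $w=b$, by Lemma 2(b). At such a position, condition on $b_{i-1}$. If $a_i-b_{i-1}\le1/2$, the next job waits at least $1/2$ with probability $p$. Otherwise the room idles at least $1/2$ with probability $1-p$. In either case the expected cost is at least $p^{-2}/4$. The total is at least $n/(16p^2)\ge\Gamma V^*$. □

The next result concerns identical jobs. All sequences are then equally good, yet the freedom to choose among them ruins the schedule.

**Theorem 14.** *Let all jobs have the same nondegenerate law on $[0,1]$, symmetric about $1/2$, and let all rates equal 1. There is $c>0$, depending only on this law, such that for all $n\ge2$ and $K\ge1$, with probability at least $0.9$ every SAA optimum has true cost at least $c\,n^{1/(K+2)}V^*$.*

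*Proof.* Put $g=\lfloor n^{1/(K+2)}\rfloor$. We may assume that $g$ exceeds any given constant. Let $d_j=\min_t\frac1K\sum_k|z_j^k-t|$. By (3), a solution with sampled mean total idle time $\hat I$ has sampled cost at least
$$\tfrac12\hat I+\tfrac12\sum_jd_j.\tag{11}$$

We construct a solution that nearly attains the second term. Round each duration to the nearest of $g$ equally spaced points of $[0,1]$, breaking ties by a fair coin. The rounded vectors take at most $g^K\le n/g^2$ values, and their law is invariant under $\zeta\mapsto\mathbf 1-\zeta$. As in the preceding proof, all but $O(n/g)$ jobs, in expectation, can be put in pairs $\zeta,\mathbf 1-\zeta$.

Process all pairs of one kind consecutively, alternating $\zeta$ and $\mathbf 1-\zeta$. Use slots $t$ and $1-t$, where $t$ is a median of the coordinates of $\zeta$. In scenario $k$, the backlog then alternates between 0 and $|\zeta_k-t|$, and the room idles at most once. Lengthen the last slot of the run by 1 to clear the backlog, and give unpaired jobs slot 1. Finally, lengthen all slots by $1/g$, so that Lemma 2(a) absorbs the rounding.

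The sampled cost exceeds $\frac12\sum_jd_j$ by at most a nonnegative variable of mean $O(n/g)$. By (11), (3), and the Markov and Chebyshev inequalities, with probability at least $0.9$ every SAA optimum satisfies
$$\sum_i(a_i-\tfrac12)\le\hat I+\sum_j(\bar z_j-\tfrac12)\le Cn/g.$$

Let $\ell\le g^2$. Since slots are nonnegative, the slacks of the $n-\ell+1$ intervals of length $\ell$ total at most $C\ell n/g+\ell^2/2$. Since $g^3\le n$, their average is at most $C\ell/g$. A centered sum of $\ell$ durations has expected positive part at least $c\sqrt\ell$. By Jensen's inequality, the true mean backlog, averaged over the ends of these intervals, is at least $c\sqrt\ell-C\ell/g$.

Taking $\ell$ to be a small multiple of $g^2$ gives true cost at least $cng$, whereas $V^*\le n$. □

Finally, Theorem 8 shows that the dependence on $\varepsilon$ in Theorem 4 is nearly optimal.

**Theorem 15.** *There are absolute constants $c,\eta_0>0$ with the following property. Fix $0<\eta<\eta_0$, and let $K\to\infty$ with $K\le(\ln n)/\eta$. There are instances of $n$ identical jobs, with durations uniform on $\{0,1\}$ and $\kappa=2$, for which with probability tending to one every SAA optimum has true cost at least*
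$$\Big(1+\frac{c\sqrt\eta}{\ln^2(1/\eta)}\Big)V^*.$$

Hence accuracy $\varepsilon$ requires at least of order $\varepsilon^{-2}\ln n/\ln^4(1/\varepsilon)$ scenarios for large $n$.

*Proof.* After rescaling money, let the waiting rates and $c^l$ equal 1, and let the idle rate be $u\in[1/2,1)$. Slots of length 1 give $V^*\le un/2$.

Put $\beta=\sqrt\eta$, and let $\bar t$ be the least integer with $2^{-\bar t}\le\beta/4$. For $t=1,\dots,\bar t$, let $V_t$ be the value of $V((\ln n)/K)$ when $u=1-2^{-t}$, and put
$$\Delta_t=(1-2^{-t})\,n/2-V_t.$$
By (3), $V_1\ge n/4$, so $\Delta_1\le0$.

To bound $\Delta_{\bar t}$, let $Q$ be the stationary Markov chain along the sequence that repeats its previous value with probability $(1-\beta)/2$. Any two terms have mutual information at most $\beta^2$. The chain rule therefore gives $Q\in\mathcal Q(\eta)\subset\mathcal Q((\ln n)/K)$.

Use slots $1-\delta$, with $\delta=1/(8\ln(1/\eta))$. An interval of length $\ell$ contributes $\delta\ell$ minus its number of zeros to the maximum that defines $b_i$. Intervals without zeros contribute at most $\delta/(1+\beta)$ in expectation, because the current run of ones has mean length at most $1/(1+\beta)$.

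Any other interval contributes positively only if $\ell>1/\delta$ and it has fewer than $\ell/8$ zeros. Each term is zero with conditional probability at least $3/8$, so this has probability at most $e^{-\ell/8}$. Summing over $\ell$ gives
$$E_Qb_i\le\frac{\delta}{1+\beta}+C\eta.$$
The expected total idle time is $n(1/2-\delta)+O(1)$. Since $u\ge1-\beta/4$ and $1/(1+\beta)\le1-\beta/2$, we obtain $\Delta_{\bar t}\ge n\delta\beta/8$ for small $\eta$ and large $n$. Thus some $t\ge2$ has
$$\Delta:=\Delta_t-\Delta_{t-1}\ge\frac{cn\sqrt\eta}{\ln^2(1/\eta)}.$$

Choose $u=1-2^{-t}$. Let an SAA optimum have sampled mean total idle time $\hat I$. Lowering the idle rate to $1-2^{-(t-1)}$ lowers its sampled cost by $2^{-t}\hat I$. Theorem 8, applied at both rates, gives
$$2^{-t}\hat I\le V_t-V_{t-1}+o(n)=2^{-t}n/2-\Delta+o(n),$$
with error terms in probability. By (3), $\sum_i(1-a_i)\ge2^t\Delta-o(n)$. The true expected total backlog $W$ is therefore at least $\sum_iE(Z_{\pi(i)}-a_i)^+\ge2^{t-1}\Delta-o(n)$.

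Let $I$ be the true expected total idle time. We claim that $I+W\ge n/2$ for every schedule. Put $\omega_{n+1}=1$ and $\omega_i=Z_{\pi(i)}(1+\omega_{i+1})$. Then $\lambda_i=\omega_i-1$ is feasible in (2) with unit rates. It satisfies $E\lambda_i=0$ and $E\lambda_iZ_{\pi(i)}=1/2$, which proves the claim.

The true cost is thus
$$uI+W=u(I+W)+2^{-t}W\ge un/2+\Delta/2-o(n).\qquad\square$$

## 8 Proposed Sampling Method

The optimizer can overfit because each job carries its sampled durations wherever it is placed. This is easily changed. Draw independent uniform variables $U_i^k$. In scenario $k$, give job $j$ the duration
$$z_{ij}^k=P_j^{-1}(U_i^k)$$
if it is placed in position $i$, where $P_j^{-1}$ is the quantile function. For each fixed sequence, the scenarios are still independent draws from $P$. In the integer program of [1], the term $\sum_jz_j^kx_{ij}$ becomes $\sum_jz_{ij}^kx_{ij}$, so the numbers of variables and constraints are unchanged.

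**Theorem 16.** *Under Assumption 1, suppose there are $T$ job types, where jobs of one type have the same law and rates. Let $\varepsilon,\beta\in(0,1)$, and use position-indexed sampling with*
$$K\ge C(\kappa,\sigma,\beta)\,\varepsilon^{-2}\ln(2T/\varepsilon).$$
*With probability at least $1-\beta$, the sampled optimal value is within $\varepsilon V^*$ of $V^*$, and every sampled optimum has true cost at most $(1+\varepsilon)V^*$.*

*Proof.* We adapt the four events in the proof of Theorem 4, allowing constants to depend on $\beta$. Event (E3) is unchanged.

For (E1), take consecutive disjoint windows. Call one *bad* if it fails to be good in the sample for some assignment of types to its first $r$ positions. Windows are bad independently, each with probability at most
$$T^re^{-K/32}\le4^{-4m_0(m_0+1)}.$$
In a sampled optimum, a bad window has slack at least $-m_0$, and every other window has slack at least 1 by Lemma 5. At most $2m_0$ positions of an interval lie outside its complete windows. A tight interval $J$ of length at least $8m_0(m_0+1)$ must therefore contain at least $|J|/(4m_0(m_0+1))$ bad windows. This has probability at most $2^{|J|}4^{-|J|}$. Summing over $J$ and using Markov's inequality, with probability at least $1-\beta/4$ all sampled optima have $H\le An$ for a constant $A$.

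For (E2), note that $P_j^{-1}(U)\le(1-U)^{-1/10}$, and that this bound is square integrable. Let $\bar z_{ij}$ be the mean of $z_{ij}^k$ over $k$. Symmetrization and the maximal inequality for $T$ Rademacher sums give
$$E\max_j|\bar z_{ij}-\mu_j|\le C\sqrt{\ln(2T)/K}.$$
Hence $\sum_i\max_j|\bar z_{ij}-\mu_j|\le\varepsilon n/\kappa$ with probability at least $1-\beta/4$. This gives (E2) for all sequences at once.

For (E4), the sampled cost depends on the sequence only through its list of types. By (3) and (E3), the slots of a sampled optimum total at most $Cn$. After rounding, there are only $(CT/\varepsilon)^n$ solutions to consider. Lemma 6 and a union bound apply, and the proof finishes as before. □

## 9 Conclusions

Under Assumption 1, the accuracy of SAA for surgery sequencing is governed by $(\ln n)/K$. When this ratio is small, SAA is nearly optimal. When it is not, SAA optimizes against a favorable dependence structure that is absent from the true problem, and Theorem 8 gives the resulting value to first order. With a bounded number of surgery types, position-indexed scenarios remove the dependence on $n$.

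The constants in our bounds are large, so they do not certify a particular sample size for a list of ten surgeries. We have not treated a fixed overtime deadline, correlated durations, or variances of widely different orders. It also remains open to close the factor $\ln^4(1/\varepsilon)$ between Theorems 4 and 15.

## 10 Appendix A: Proofs of Lemmas 9 to 11

*Proof of Lemma 9.* Take $M$ large. Let $Z_j^\circ=Z_j$ if $Z_j\le M$. Otherwise draw $Z_j^\circ$ afresh from $P_j$ conditioned on $[0,M]$. Round $Z_j^\circ$ down to a multiple of $\delta$ to obtain $Z'_j$. Put $e_j=Z_j\mathbf 1\{Z_j>M\}$. Then $e_j$ is independent of $Z'_j$, and
$$0\le Z_j-Z'_j\le\delta+e_j,\qquad Ee_j^6\le M^{-4}.$$
Let $x^+$ be $x$ with every slot lengthened by $2\delta$. Let $q_i$ be the queue with increments $e_{\pi(i)}-\delta$. Lemma 2(a) gives
$$f(x,Z')\le f(x,Z)+\kappa\sum_j(\delta+e_j),$$
$$f(x^+,Z)\le f(x,Z')+\kappa\sum_i(2\delta+e_{\pi(i)}+q_i).$$
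Choose $M$ so that $Ee_j\le\delta/2$ and, by Lemma 3, $Eq_i\le\delta$ whenever the $e_j$ are independent of each other and of $\pi$.

Apply the first inequality to an optimum of the original sample. Apply the second to an optimum of the rounded sample, which is independent of the $e_j$. This proves the claim about $\hat V$.

For $V(\eta)$, apply the transition from $Z_j$ to $Z'_j$, or its reverse conditional law, independently to each coordinate. By data processing, both transitions preserve the constraints of Definition 7. Under the reverse transition, the $e_j$ are independent and have their original laws. The same two inequalities apply. □

*Proof of Lemma 10.* Let $m_1=\lceil1/\delta\rceil$ and $m_{t+1}=\lceil2M/\delta\rceil m_t$, and let $\mathcal M$ consist of the first $\lceil\Lambda/\delta\rceil$ terms. Put
$$\psi_m(w)=(\min\{w,mM\}-\delta m)^+.$$
Then $\sum_{m\in\mathcal M}\psi_m(w)\le2w$. Indeed, take the largest $m_t\in\mathcal M$ with $\delta m_t<w$. Its term is at most $w$, later terms vanish, and earlier terms total at most $\delta m_t$.

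Take an optimal recourse for $x$ in each scenario. Since $\sum_{i<n}E_Rw_i\le Cn$, some $m\in\mathcal M$ has $\sum_{i<n}E_R\psi_m(w_i)\le C\delta n/\Lambda$. Averaging over residue classes modulo $m$, we find a class $I\subset\{1,\dots,n-1\}$ with
$$\sum_{i\in I}E_R\big[\kappa w_i+\Lambda m\psi_m(w_i)\big]\le C\delta n.\tag{12}$$

Form a block between each two consecutive positions $i,i+m$ of $I$. Restrict the recourse to this block, and add $w_i$ to its first idle time. The result is feasible for the block alone, at an extra cost of at most $\kappa w_i$. Also $\rho_B\le\min\{w_{i+m},mM\}$. Lengthening the last slot by $\delta m$ costs at most $\kappa\delta m$ and makes $\rho_B\le\psi_m(w_{i+m})$. Summing and using (12) gives the required bound.

Finally, if a slot exceeds $(\kappa+1)mM$, then $f_B>\kappa mM$ by (3). Replacing all slots of that block by $M$ then lowers $\Phi_B$. □

*Proof of Lemma 11.* Put the uncovered jobs first, with slots $M$. Follow them by the $q$ blocks in uniformly random order, lengthening the last slot of each by $\delta m$.

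Fix the durations, and use an optimal recourse in each block. By Lemma 2(b), it ends with backlog $\rho_B$. Add any incoming backlog to the waiting times in the block. The backlog leaving the $t$th block is then
$$d_t=(d_{t-1}+\rho_{B_t}-\delta m)^+,$$
and the extra idle time in each block is at most $\delta m$. Each $d_t$ is charged in at most $m$ positions. The cost is thus at most
$$\kappa Mn'+\sum_Bf_B+\kappa\delta n+\kappa m\sum_td_t.$$

Suppose $Y\le\delta n/4$. Then the average residual $\bar\rho=Y/q$ is at most $\delta m/2$. By [19, Theorem 4], the expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement. Hence Lemma 3 applies with $\theta=\delta m$ and $\beta=C(mM)^5\bar\rho$, where $C$ is absolute. For a suitable $C_0$, it gives $E\,\kappa m\sum_td_t\le\Lambda mY$.

If $Y>\delta n/4$, use $d_t\le nM$. Now average over $R$, and choose an order that is no worse than the average. □

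## 11 Appendix B: Proof of Lemma 12

We use the following theorem of Kahn [16]. For every $m$ and $\epsilon>0$, there is $\tau>0$ with this property. Suppose an $m$-uniform hypergraph has a fractional matching in which each pair of distinct vertices lies in edges of total weight at most $\tau$. Then it has a matching of size at least $1-\epsilon$ times the total weight.

The vertices are the sampled vectors. For a tuple $e$ and a nonempty $S\subset\{1,\dots,m\}$, define
$$\mathcal L_S(e)=\prod_{k=1}^K\frac{Q_S^\circ(z_S^k)}{\prod_{i\in S}p_i(z_i^k)},\qquad \mathcal L=\mathcal L_{\{1,\dots,m\}}.$$
Put $\xi=n^{-\gamma/2}$. Call $e$ *admissible* if its empirical law is within $\gamma$ of $Q^\circ$ and $\mathcal L_S(e)\le\xi N^{|S|-1}$ whenever $|S|\ge2$.

A tuple drawn from $(Q^\circ)^{\otimes K}$ is admissible with probability $1-o(1)$. The condition on its empirical law holds because $K\to\infty$. In the product case, $\mathcal L_S=1$. Otherwise $\ln\mathcal L_S$ has mean at most $(1-\gamma)(|S|-1)\ln n$ and variance $O(K)=O(\ln n)$, so Chebyshev's inequality applies. The variance bound is uniform in $Q^\circ$ because the alphabet is finite and $t\ln^2t$ is bounded on $(0,1]$.

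Give $e$ the weight
$$t(e)=N^{-(m-1)}\mathcal L(e)\,\mathbf 1\{e\text{ admissible}\}.$$
Let $d(v)$ be the total weight of tuples containing $v$, and let $d(v,v')$ be the total weight of those containing both $v$ and $v'$. A change of measure gives $Ed(v)=1-o(1)$.

Suppose $e$ and $e'$ share exactly the vertices in the pools $S\ne\emptyset$. Integrating $\mathcal L(e')$ over its other vertices gives $\mathcal L_S(e)$. Therefore
$$E\,t(e)t(e')\le N^{-2(m-1)}\times\begin{cases}1&\text{if }|S|=1,\\ \xi N^{|S|-1}&\text{if }|S|\ge2.\end{cases}$$
For a given $S$, at most $N^{m-1}N^{m-|S|}$ such ordered pairs share a given vertex. Hence
$$Ed(v)^2\le1+2^m\xi,\qquad \sum_{v'\ne v}Ed(v,v')^2\le m2^m\xi.$$
In particular, $E|d(v)-1|=o(1)$.

Divide each $t(e)$ by $\max\{1,\max_{v\in e}d(v)\}$. The result is a fractional matching, and the weight lost is at most $\sum_v(d(v)-1)^+$. Next delete every tuple containing a pair with $d(v,v')>\sqrt\xi$. This loses at most $\xi^{-1/2}\sum_{v,v'}d(v,v')^2$. Both losses have expectation $o(N)$.

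The remaining fractional matching has expected weight $(1-o(1))N$ and pair weights at most $\sqrt\xi$, which tends to zero. Kahn's theorem completes the proof. □
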